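\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[ruled]{algorithm2e}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bl}{\bm{\lambda}}
\newcommand{\bz}{\bm{\zeta}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Ch}{\mathcal{C}}
\newcommand{\Pj}{\mathcal{P}}
\newcommand{\ball}{\mathbb{B}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\newtheorem{theorem}{Theorem}
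\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{Deflated Linearized ADMM with Parallel Splitting:\\ An $O(1/K^2)$ Rate for Sparse and Low Rank Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The linearized Alternating Direction Method of Multipliers (ADMM) has cheap iterations, but even its accelerated versions converge at the rate $O(1/K)$, which is optimal for general convex objectives. We show that this barrier disappears for the method's main applications, where the nonsmooth part is a sum of $\ell_1$, $\ell_{2,1}$ and nuclear norms. We propose the Deflated Proximal Linearized ADMM with Parallel Splitting (Deflated PL-ADMM-PS) and prove that its objective error and its constraint residual are both $O(1/K^2)$. The bound is global and dimension-free. It needs no strong convexity, restricted isometry or error bound. It holds after $O(s^2\log 2s)$ iterations, where $s$ counts the singular values of an optimal dual certificate that exceed $1/2$. Besides the usual operations, an iteration solves one problem in $O(s^2)$ unknowns. For nuclear norm minimization we prove matching lower bounds for all deterministic methods: the optimal error is of order $1/K$ until $K$ reaches order $s^2$, and is eventually of order $1/K^2$.
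\end{abstract}

\section{Introduction}

We study the convex problem with $n$ matrix blocks $\x=(\x_1,\cdots,\x_n)$,
\begin{equation}\label{problem}
\min_{\x}\ f(\x)=g(\x)+h(\x),\quad h(\x)=\sum_{i=1}^n\|\x_i\|_*,\qquad \text{s.t.}\quad \A(\x)=\sum_{i=1}^n\A_i(\x_i)=\bb .
\end{equation}
Here $\A$ is linear, $\|\cdot\|_*$ is the nuclear norm, and $g$ is convex with an $L$-Lipschitz gradient, $L\ge0$. We write $\|\cdot\|$ for the Euclidean (Frobenius) norm of a variable and for the induced norm of a linear mapping. The singular values of $\x$ are those of all its blocks. Let $\ball$ be the set of points whose singular values are at most $1$, so that $h$ is the support function of $\ball$.

We assume that (\ref{problem}) has a saddle point $(\x^*,\bl^*)$, that is,
\[
\A(\x^*)=\bb,\qquad \w^*:=-\nabla g(\x^*)-\A^T(\bl^*)\in\partial h(\x^*).
\]
We call $\w^*$ the dual certificate. Positive bounds $\|\A\|\le M$, $\|\x^*\|\le D$ and $\|\bl^*\|\le\Lambda$ are given. We put $R=M\Lambda$ and enlarge $\Lambda$ if necessary so that $R\ge1$. We are also given an integer $s\ge1$ and a number $\delta\in(0,1]$ such that
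\begin{equation}\label{cert}
\text{at most $s$ singular values of $\w^*$ exceed $1-\delta$.}
\end{equation}
Condition (\ref{cert}) excludes no instance. Since $\|\w^*\|\le\|\nabla g(\mathbf 0)\|+LD+R$, it always holds with
\begin{equation}\label{always}
\delta=1/2,\qquad s=\left\lceil 4(\|\nabla g(\mathbf 0)\|+LD+R)^2\right\rceil .
\end{equation}
Often $s$ is much smaller. Under strict complementarity it can be taken to be the total rank of $\x^*$ for some $\delta>0$. For matrix completion, certificates with a constant gap $\delta$ are known \cite{DU}.

Blocks of size $1\times1$ give the $\ell_1$-norm, and blocks with one column give the $\ell_2$- and $\ell_{2,1}$-norms. Positive weights on the norms are absorbed by rescaling the blocks. So (\ref{problem}) covers basis pursuit, the constrained Lasso and group Lasso, matrix completion \cite{CR}, robust PCA, and low rank and sparse representation.

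Lu, Li, Lin and Yan \cite{LLLY} gave two accelerated methods for such problems, allowing any $h$ that is separable and has a cheap proximal operator. Their Fast Proximal Augmented Lagrangian Method (Fast PALM) has the rate $O(1/K^2)$ after $K$ iterations, but each iteration solves a full-size nonsmooth problem involving $\A$. Their Fast Proximal Linearized ADMM with Parallel Splitting (Fast PL-ADMM-PS) only applies $\nabla g$, $\A$, $\A^T$ and the proximal operators of the blocks, but its rate keeps a term of order $1/K$. This leaves the question of whether one can have the first rate with the second kind of iteration.

For general convex objectives the answer is no. The rate $O(LD^2/K^2+RD/K)$ is attained in \cite{OCLP}; see also \cite{Xu,LL}. Ouyang and Xu \cite{OX}, building on \cite{Nem}, showed that it is optimal for methods that access $\A$ through products. The faster rates that we know of rely on further regularity. Strong convexity gives $O(1/K^2)$ \cite{CP,Xu}. Condat, Sadiev and Richt\'arik \cite{CSR} obtain $O(1/K^2)$ under linear constraints when $h=0$, with a constant that depends on the smallest nonzero singular value of $\A$. Splitting methods can converge linearly near a regular solution \cite{LFP,DLY}, with constants that depend on its conditioning. Other methods converge linearly under sharpness or null space conditions on $\A$ \cite{Col,KMS}.

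The closest work is that of Wang and K{\i}l{\i}n\c{c}-Karzan \cite{WK}. They use strict complementarity to turn certain low rank semidefinite programs into strongly convex minimax problems, which they solve in $O(\epsilon^{-1/2})$ inner iterations. They need to know the restriction of the solution to a subspace in advance, and the length of their first phase depends on the conditioning of the instance. In a different setting, Karmarkar, O'Carroll and Sidford \cite{KOS} solve matrix games with $\tilde O(\epsilon^{-2/3})$ products by learning a low rank model of the matrix.

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.6}
\small
\begin{tabular}{c|c|c|c}
\hline
 & Fast PALM \cite{LLLY} & Fast linearized ADMMs \cite{OCLP,LLLY} & Deflated PL-ADMM-PS\\ \hline
Rate & $O\left(\frac{LD^2+\Lambda^2}{K^2}\right)$ & at best $O\left(\frac{LD^2}{K^2}+\frac{RD}{K}\right)$ & $O\left(\frac{LD^2+R^2D}{K^2}\right)$\\ \hline
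Coupled subproblem & full size & none & $O(s^2)$ unknowns\\ \hline
\end{tabular}
\caption{Rates for problem (\ref{problem}). In the last column $\delta=1/2$ and $K\ge Cs^2\ln(2s)$.}\label{rates}
\end{table}

We show that for problem (\ref{problem}) the answer is yes, up to a subproblem whose size depends only on $s$. Our contributions are the following.
\begin{itemize}
\item First, we propose Deflated PL-ADMM-PS and prove that, for fixed $\delta$, it has the rate $O((LD^2+R^2D)/K^2)$ once $K$ exceeds a constant times $s^2\ln(2s)$ (Theorem \ref{main}). The bound involves neither the dimensions, nor $n$, nor any lower bound on singular values of $\A$ or $\x^*$. To our knowledge it is the first such rate for (\ref{problem}) by a method that accesses $\A$ only through products. It also applies to semidefinite programming (Corollary \ref{sdp}).
\item Second, we prove lower bounds for nuclear norm minimization that hold for all deterministic methods (Theorem \ref{lower}). The term $R^2D/K^2$ is optimal, and the initial phase is necessary: with fewer than about $s^2$ products, no method improves on $RD/K$. This determines the minimax error up to absolute constants for all $K$, except in a window whose ends differ by a factor $O(\ln 2s)$.
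\end{itemize}
Table \ref{rates} summarizes the rates. We measure accuracy by
\begin{equation}\label{error}
E(\x)=f(\x)-f(\x^*)+2\Lambda\|\A(\x)-\bb\|.
\end{equation}
The saddle point satisfies $f(\x)-f(\x^*)+\ip{\bl^*}{\A(\x)-\bb}\ge0$. Hence $E(\x)$ bounds both $|f(\x)-f(\x^*)|$ and $\Lambda\|\A(\x)-\bb\|$. The convergence function used for Fast PALM in \cite{LLLY} is at most $E+E^2/(2\Lambda^2)$, so it inherits our rate.

\section{Fast Proximal Linearized ADMM in a General Metric}

This section describes our inner solver. It applies to
\begin{equation}\label{generic}
\min_{\z}\ G(\z)+H(\z),\qquad\text{s.t.}\quad\B(\z)=\bb,
\end{equation}
where $\B$ is linear, $H$ is proper, closed and convex, and $G$ is convex with an $L_G$-Lipschitz gradient, $L_G>0$. Linearizing the augmented term amounts to replacing $\B^T\B$ by a larger multiple of the identity. Algorithm \ref{alg1} instead allows any self-adjoint $S\succeq\B^T\B$. We write $\|\z\|_S^2=\ip{\z}{S\z}$ and denote the convex conjugate of $H$ by $H^*$.

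\begin{algorithm}[t]
\caption{Fast PL-ADMM in the metric $S$}\label{alg1}
\textbf{Input}: $\z^0$, $N$, $\beta>0$, $S\succeq\B^T\B$.\\
\textbf{Initialize}: $\x^0=\z^0$, $\bl^0=\mathbf 0$, $W=2L_GI+\beta NS$.\\
\For{$k=1,\cdots,N$, \textnormal{with} $\theta_k=2/(k+1)$ \textnormal{and} $\beta_k=\beta k/N$,}{
\vspace{-1em}
\begin{align}
\y^k&=(1-\theta_k)\x^{k-1}+\theta_k\z^{k-1};\notag\\
\bc^k&=\nabla G(\y^k)+\B^T\big(\bl^{k-1}+\beta_k(\B(\z^{k-1})-\bb)\big);\notag\\
\z^k&=\argmin_{\z}\ H(\z)+\ip{\bc^k}{\z}+\tfrac1{2k}\|\z-\z^{k-1}\|_W^2;\label{zupdate}\\
\bv^k&=-\bc^k-\tfrac1kW(\z^k-\z^{k-1});\notag\\
\x^k&=(1-\theta_k)\x^{k-1}+\theta_k\z^k;\notag\\
\bl^k&=\bl^{k-1}+\beta_k(\B(\z^k)-\bb).\notag
\end{align}
}
\textbf{Output}: $\bar\z=\x^N$ and $\bar\bv=\frac{2}{N(N+1)}\sum_{k=1}^Nk\bv^k$.
\end{algorithm}

\begin{proposition}\label{inner}
In Algorithm \ref{alg1}, for any $\bl$ and any $\bz$ with $\B(\bz)=\bb$, we have
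\begin{equation}\label{innerbound}
\begin{split}
&G(\bar\z)+H(\bar\z)+\ip{\bl}{\B(\bar\z)-\bb}-G(\bz)+H^*(\bar\bv)-\ip{\bar\bv}{\bz}\\
&\qquad\le\frac{2L_G\|\z^0-\bz\|^2}{N^2}+\frac{\beta\|\z^0-\bz\|_S^2+\|\bl\|^2/\beta}{N}.
\end{split}
\end{equation}
\end{proposition}

The algorithm and its analysis are standard variants of those in \cite{OCLP,LLLY,Xu}. The one feature we need beyond the usual statement is that (\ref{innerbound}) keeps the averaged subgradient $\bar\bv$, which will serve as an approximate dual certificate.

To recover the known rate, apply Algorithm \ref{alg1} to (\ref{problem}) with $\z^0=\mathbf 0$, $S=M^2I$, $\beta=\Lambda/(MD)$ and any positive $L_G\ge L$. Take $\bz=\x^*$, use the Fenchel--Young inequality, and maximize over $\|\bl\|\le2\Lambda$. This gives
\begin{equation}\label{baseline}
E(\bar\z)\le\frac{2L_GD^2}{N^2}+\frac{5RD}{N}.
\end{equation}

\section{Deflated Proximal Linearized ADMM with Parallel Splitting}

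Suppose that the augmented term is not linearized on a subspace $U$. Then the factor $D$ in the last term of (\ref{baseline}) can be replaced by a constant times $\dist(\x^*,U)$. We call this deflation, by analogy with deflated conjugate gradients \cite{Nic}. The task is to find subspaces of bounded dimension that approach $\x^*$.

We read them off from approximate dual certificates, in the spirit of the approximate complementarity of \cite{DYCTU}. Given $\w\in\ball$, let $P_i$ and $Q_i$ be the orthogonal projectors onto the spans of the left and right singular vectors of $\w_i$ with singular values greater than $1-\delta/2$. Let $r_i$ be their rank, and put $P_i^\perp=I-P_i$ and $Q_i^\perp=I-Q_i$. Define subspaces $U\subseteq T$ through the orthogonal projectors
\begin{equation}\label{spaces}
(\Pj_U\x)_i=P_i\x_iQ_i,\qquad(\Pj_{T^\perp}\x)_i=P_i^\perp\x_iQ_i^\perp .
\end{equation}
Thus $\dim U=\sum_ir_i^2$, and $T$ is a tangent space of the kind used in \cite{CR}.

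Two difficulties remain. The first is that the proximal step of $h$ in a general metric is no longer a singular value thresholding. We therefore replace $h$ by the split norm
\[
h_\w(\x)=h(\Pj_T\x)+h(\Pj_{T^\perp}\x).
\]
The certificates of the modified problem may leave $\ball$, so we move only part of the way from $\w$ toward them. A damped dual step of this kind is used in the working set method Blitz \cite{JG}.

The second difficulty is that, without an error bound, approximate certificates need not be close to $\w^*$. They may have far more than $s$ large singular values. To prevent this we add a small second copy of the variable whose norm is discounted by the factor $1-\delta$. In the dual, this copy penalizes singular values above $1-\delta$.

For $\kappa\ge0$, these two changes lead to the instance of (\ref{generic}) with $\z=(\z_1,\z_2)$ and
\begin{equation}\label{lifted}
\begin{gathered}
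G(\z)=g(\z_1+\z_2),\qquad\B(\z)=\A(\z_1+\z_2),\\
H(\z)=\begin{cases}h_\w(\z_1)+(1-\delta)h(\z_2),&\|\z_2\|\le\kappa,\\+\infty,&\text{otherwise.}\end{cases}
\end{gathered}
\end{equation}
Each of $\z_1$ and $\z_2$ has the shape of $\x$. We use the metric
\begin{equation}\label{metric}
\|\z\|_S^2=3\left(\|\A(\Pj_U\z_1)\|^2+M^2\|\Pj_{U^\perp}\z_1\|^2+M^2\|\z_2\|^2\right),
\end{equation}
which satisfies $S\succeq\B^T\B$ by the Cauchy--Schwarz inequality. Put
\[
\Gamma=LD^2+R^2D,\qquad L_G=2\Gamma/D^2 .
\]
Then $L_G\ge2L$ is a Lipschitz constant of $\nabla G$. Algorithm \ref{alg2} gives the whole method.

\begin{algorithm}[t]
\DontPrintSemicolon
\caption{Deflated PL-ADMM-PS}\label{alg2}
\textbf{Initialize}: $\w^0=\mathbf 0$. For $t\ge0$ let $\Delta_t=(1-\delta/10)^t\sqrt s\,\Gamma$ and
\[
\rho_t=\frac{2\sqrt{D\Delta_t}}{\delta},\qquad\kappa_t=\frac{\Delta_t}{4\delta\sqrt s},\qquad N_t=\left\lceil\frac{200}{\delta}\sqrt{\frac{\Gamma}{\Delta_t}}\right\rceil .
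\]
\For{$t=0,1,2,\cdots$}{
Form $U$ and $T$ from $\w=\w^t$, and compute the matrix of $\Pj_U\A^T\A$ on $U$.\;
Choose $\bu^t\in\argmin\{\|\A(\bu)-\bb\|:\ \bu\in U,\ \|\bu\|\le D\}$.\;
Let $\mathrm{Run}(\kappa)$ be Algorithm \ref{alg1} for (\ref{lifted}) and (\ref{metric}) with $\z^0=(\bu^t,\mathbf 0)$, $N=N_t$, $\beta=\Lambda/(3M\rho_t)$.\;
Get $\bar\z$ from $\mathrm{Run}(0)$ and \textbf{output} $\hat\x^t=\bar\z_1$.\;
\eIf{$\Delta_{t+1}\ge\sqrt sD$}{$\w^{t+1}=\mathbf 0$.}{Get $\bar\bv$ from $\mathrm{Run}(\kappa_t)$ and set $\w^{t+1}=(1-\frac\delta5)\w^t+\frac\delta5\bar\bv_1$.}
}
\end{algorithm}

\begin{proposition}\label{cost}
For (\ref{lifted}) and (\ref{metric}), the update (\ref{zupdate}) reduces to the following operations: two singular value thresholdings and a constant number of matrix products and thin factorizations per block, all in parallel; one rescaling; and one strongly convex problem in at most $3\dim U$ unknowns. The objective of this last problem is an explicit quadratic plus a sum of nuclear norms.
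\end{proposition}

We call an explicit convex problem in at most $3\dim U$ unknowns a \emph{coarse problem}. Computing $\bu^t$ is also one. A \emph{round} consists of at most one evaluation each of $\nabla g$, $\A$ and $\A^T$, a constant number of singular value decompositions and matrix products per block, and one coarse problem. So an iteration of Algorithm \ref{alg1} is one round. Computing the matrix of $\Pj_U\A^T\A$ on $U$ takes $\dim U$ rounds, and we count these as well.

Let $r_{\max}$ be the largest rank that a block can have, and put
\[
p=s\min\{s,r_{\max}\}.
\]
Thus $p\le s^2$, and $p=s$ when only $\ell_1$- and $\ell_{2,1}$-norms occur. The analysis rests on the potential
\[
\Phi_\kappa(\w)=h(\x^*)-\ip{\w}{\x^*}+\kappa\,\pi(\w),\qquad\pi(\w)=\dist(\w,(1-\delta)\ball).
\]

\begin{proposition}\label{stage}
In Algorithm \ref{alg2}, for any $t\ge0$, we have $\w^t\in\ball$ and $\Phi_{\kappa_t}(\w^t)\le\Delta_t$. Moreover, at stage $t$,
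\begin{equation}\label{stagebounds}
\dim U\le64^2p,\qquad\dist(\x^*,U)\le\rho_t,\qquad E(\hat\x^t)\le5\Delta_t/\delta .
\end{equation}
\end{proposition}

\begin{theorem}\label{main}
There is an absolute constant $C$ with the following property. For any $K\ge C\delta^{-1}p\ln(2s)$, Algorithm \ref{alg2} produces an output within $K$ rounds, and the last such output $\hat\x$ satisfies
\begin{equation}\label{mainbound}
\max\big\{|f(\hat\x)-f(\x^*)|,\ \Lambda\|\A(\hat\x)-\bb\|\big\}\le E(\hat\x)\le\frac{C\,(LD^2+R^2D)}{\delta^5K^2}.
\end{equation}
Every coarse problem has $O(p)$ unknowns.
\end{theorem}

By (\ref{always}), Theorem \ref{main} gives the rate $O(1/K^2)$ for every instance of (\ref{problem}) that has a saddle point. The solution need not be unique, and $\A$ may be arbitrarily ill-conditioned, even on the tangent space at the solution. The total number of rounds is not fixed in advance. In contrast to the analysis of Fast PL-ADMM-PS in \cite{LLLY}, the iterates are not assumed to be bounded.

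The method also has costs that Fast PL-ADMM-PS does not have. It uses the bounds $D$ and $\Lambda$ and the pair $(s,\delta)$. Its coarse problem is cheap only when $p$ is small compared with the size of the data. We have not tried to optimize the constants or the power of $\delta$.

\section{Lower Bounds}

In this section we take $g=0$ and $n=1$, so that (\ref{problem}) becomes
\begin{equation}\label{nnm}
\min_\X\ \|\X\|_*,\qquad\text{s.t.}\quad\A(\X)=\bb .
\end{equation}
Fix $M,D,\Lambda,s,\delta$. An instance of (\ref{nnm}), of any size, is \emph{admissible} if it satisfies the assumptions of the introduction with these parameters. A \emph{$K$-query method} is a deterministic procedure that receives the parameters, the sizes and $\bb$, applies $\A$ or $\A^T$ to at most $K$ adaptively chosen arguments, and returns a matrix $\hat\X$. Its other computations are unrestricted, and no linear span assumption is made.

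\begin{theorem}\label{lower}
Let $R\ge2$ and $s\le R^2$. For any $K$-query method the following hold.
\begin{itemize}
\item[(a)] There is an admissible instance with
\[
\Lambda\|\A(\hat\X)-\bb\|\ge\min\left\{\frac{RD}{4(K+1)},\ \frac{R^2D}{16(K+1)^2}\right\}.
\]
\item[(b)] If $16(K+1)\le s^2-1$, there is an admissible instance with
\[
\Lambda\|\A(\hat\X)-\bb\|\ge\frac{RD}{6(K+1)}.
\]
\end{itemize}
\end{theorem}

For $\delta=1/2$ the restriction $s\le R^2$ loses only a constant factor in $s$, by (\ref{always}). Let $e(K)$ be the infimum over $K$-query methods of the supremum of $E(\hat\X)$ over admissible instances.

\begin{corollary}\label{phase}
Let $\delta=1/2$, $R\ge2$ and $s\le R^2$. With absolute constants throughout,
\[
e(K)=\begin{cases}
\Theta(RD/K),&1\le K\le\max\{R,\ s^2/33\},\\[2pt]
\Theta(R^2D/K^2),&K\ge\max\{R,\ C's^2\ln(2s)\}.
\end{cases}
\]
\end{corollary}

The change between the two regimes can be abrupt. For large $s=R^2$, the best possible error is of order $Ds^{-3/2}$ after $s^2/33$ products, and at most of order $Ds^{-3}$ after $C's^2\ln(2s)$ products.

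\section{Applications}

Our results are theoretical, and we report no numerical experiments. This section records two consequences of Theorem \ref{main}.

\subsection{Sparse and Low Rank Models}

The three test problems of \cite{LLLY} are instances of (\ref{problem}). The first is a Lasso with an affine constraint. The second couples an $\ell_1$ block, a nuclear norm block and an $\ell_{2,1}$ block. The third is the subspace clustering model for a data matrix $\X$, which can be written as
\[
\min_{\Z,\mathbf J}\ \alpha_1\|\Z\|_*+\alpha_2\|\mathbf J\|_1+\tfrac12\|\X\Z-\X\|^2,\qquad\text{s.t.}\quad\Z=\mathbf J,\quad\mathbf 1^T\Z=\mathbf 1^T .
\]
For the last two, the rate proved in \cite{LLLY} for parallel splitting is $O(1/K)$. Theorem \ref{main} gives $O(1/K^2)$ for all three.

\subsection{Semidefinite Programming}

Consider the problem over symmetric matrices
\[
\min_\X\ \ip{\mathbf C}{\X},\qquad\text{s.t.}\quad\A(\X)=\bb,\quad\X\succeq0 .
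\]
Let $\X^*$ be feasible, and let $\Z^*=\mathbf C+\A^T(\bl^*)\succeq0$ satisfy $\ip{\Z^*}{\X^*}=0$. Scale the objective so that $\Z^*\preceq I$, and let $M,D,\Lambda,R$ be as before. We write $\X_-$ for the negative part of $\X$.

\begin{corollary}\label{sdp}
Suppose that at most $s$ eigenvalues of $\Z^*$ are less than $\delta$. Then
\[
O\left(\delta^{-1}s^2\ln(2s)+\delta^{-5/2}R\sqrt{D/\epsilon}\right)
\]
rounds suffice to find a symmetric $\X$ with $|\ip{\mathbf C}{\X-\X^*}|\le\epsilon$ and $\tr\X_-+\Lambda\|\A(\X)-\bb\|\le\epsilon$.
\end{corollary}

Unlike \cite{WK}, this needs no prior knowledge of any part of $\X^*$, and the first term does not depend on the conditioning of $\A$.

\section{Conclusions}

The $O(1/K)$ term in the rate of linearized ADMM is unavoidable for general convex objectives, but not for sums of $\ell_1$, $\ell_{2,1}$ and nuclear norms. For these, Deflated PL-ADMM-PS attains $O(1/K^2)$ by keeping the augmented term exact on a subspace of dimension $O(s^2)$, which it learns from approximate dual certificates. For nuclear norm minimization its rate is optimal among deterministic methods, and the length of its initial phase is optimal up to a logarithm. We leave open whether this logarithm is needed, whether randomization helps, and what the best dependence on $\delta$ and $L$ is.

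\newpage
\appendix
\begin{center}\Large\textbf{Supplementary Material}\end{center}

Section \ref{secA} collects three lemmas. Sections \ref{secB} and \ref{secC} analyze Algorithms \ref{alg1} and \ref{alg2}, and Section \ref{secD} proves the lower bounds.

\section{Some Lemmas}\label{secA}

Part (i) of the first lemma is an approximate complementarity estimate of the type used in \cite{DYCTU}.

\begin{lemma}\label{geometry}
Let $\w\in\ball$, let $U$ and $T$ be given by (\ref{spaces}), and put $\gamma(\x)=h(\x)-\ip\w\x\ge0$. Then:
\begin{itemize}
\item[(i)] $\dist(\x,U)^2\le\frac4\delta\|\x\|\gamma(\x)$ for all $\x$;
\item[(ii)] $h(\x)\le h_\w(\x)\le h(\x)+\frac4\delta\gamma(\x)$ for all $\x$;
\item[(iii)] if $\ip\bv\x\le h_\w(\x)$ for all $\x$, then $(1-\frac\delta5)\w+\frac\delta5\bv\in\ball$.
\end{itemize}
\end{lemma}

\begin{proof}
Fix a block $i$ and unit vectors $\phi,\psi$. Expand $\phi^T\w_i\psi$ in the singular vectors of $\w_i$ and apply $ab\le(a^2+b^2)/2$ to each term. The singular values selected by $P_i,Q_i$ are at most $1$ and the others are at most $1-\delta/2$. Hence
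\[
\phi^T\w_i\psi\le1-\frac\delta4\left(\|P_i^\perp\phi\|^2+\|Q_i^\perp\psi\|^2\right).
\]
Let $\x_i=\sum_j\sigma_j\phi_j\psi_j^T$ be a singular value decomposition, and put
\[
\eta_i=\sum_j\sigma_j\left(\|P_i^\perp\phi_j\|^2+\|Q_i^\perp\psi_j\|^2\right).
\]
The previous inequality gives $\sum_i\eta_i\le\frac4\delta\gamma(\x)$.

The decomposition $\x_i-P_i\x_iQ_i=P_i^\perp\x_i+P_i\x_iQ_i^\perp$ is orthogonal, so
\[
\|\x_i-P_i\x_iQ_i\|^2\le\|P_i^\perp\x_i\|^2+\|\x_iQ_i^\perp\|^2=\sum_j\sigma_j^2\left(\|P_i^\perp\phi_j\|^2+\|Q_i^\perp\psi_j\|^2\right)\le\|\x\|\eta_i .
\]
Summing over $i$ proves (i).

The triangle inequality gives $h(\x)\le h_\w(\x)\le h(\x)+2h(\Pj_{T^\perp}\x)$. Also
\[
2\|P_i^\perp\x_iQ_i^\perp\|_*\le2\sum_j\sigma_j\|P_i^\perp\phi_j\|\,\|Q_i^\perp\psi_j\|\le\eta_i ,
\]
which proves (ii).

Under the hypothesis of (iii), part (ii) gives, for all $\x$,
\[
\left\langle\left(1-\tfrac\delta5\right)\w+\tfrac\delta5\bv,\ \x\right\rangle\le\left(1-\tfrac\delta5\right)\big(h(\x)-\gamma(\x)\big)+\tfrac\delta5h(\x)+\tfrac45\gamma(\x)\le h(\x).
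\]
Since $h$ is the support function of $\ball$, (iii) follows.
\end{proof}

\begin{lemma}\label{penalty}
The function $\pi$ is convex and $1$-Lipschitz, and
\begin{equation}\label{piformula}
\pi(\bv)^2=\sum_j\max\{\sigma_j(\bv)-1+\delta,\ 0\}^2,
\end{equation}
where $\sigma_j(\bv)$ are the singular values of $\bv$. Furthermore:
\begin{itemize}
\item[(i)] for $H$ in (\ref{lifted}), $H^*(\bv_1,\bv_2)=\kappa\pi(\bv_2)$ if $\ip{\bv_1}{\cdot}\le h_\w$, and $H^*(\bv_1,\bv_2)=+\infty$ otherwise;
\item[(ii)] $\pi(\w^*)\le\delta\sqrt s$ and $h(\x^*)\le\sqrt sD$.
\end{itemize}
\end{lemma}

\begin{proof}
The function $\pi$ is the distance to a closed convex set. The projection onto this set clips the singular values at $1-\delta$, which gives (\ref{piformula}).

The conjugate of the norm $h_\w$ is the indicator of its dual unit ball. By the minimax theorem,
\[
\max_{\|\z_2\|\le\kappa}\big\{\ip{\bv_2}{\z_2}-(1-\delta)h(\z_2)\big\}=\min_{\y\in(1-\delta)\ball}\ \max_{\|\z_2\|\le\kappa}\ip{\bv_2-\y}{\z_2}=\kappa\pi(\bv_2).
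\]
This proves (i).

From $\w^*\in\partial h(\x^*)$ we get $\w^*\in\ball$ and $\ip{\w^*}{\x^*}=h(\x^*)$. The bound on $\pi(\w^*)$ now follows from (\ref{cert}) and (\ref{piformula}). Every singular pair $(\phi,\psi)$ of $\x_i^*$ with a positive singular value satisfies $\phi^T\w_i^*\psi=1$, so it is a singular pair of $\w_i^*$ with value $1$. By (\ref{cert}), $\x^*$ has at most $s$ nonzero singular values. Hence $h(\x^*)\le\sqrt s\|\x^*\|$.
\end{proof}

The last lemma is the classical resisting oracle for linear equations \cite{Nem,OX}. We include a proof because we need the dimension to be linear in $K$.

\begin{lemma}\label{chain}
Let $J=K+1$, let $V$ be a Euclidean space with $\dim V\ge2J$, and fix a unit vector $\bq_1\in\R^{2J}$. Consider a deterministic procedure that applies an unknown linear map $\Ch:V\to\R^{2J}$ or its adjoint at most $K$ times and returns $\hat\bu\in V$. Then there are a map $\Ch$ with $\|\Ch\|\le1$, a unit vector $\bu^*\in V$ and a vector $\bm\nu$ such that
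\[
\Ch\bu^*=\frac{\bq_1}{2\sqrt J},\qquad\Ch^T\bm\nu=\bu^*,\qquad\|\bm\nu\|\le2J,
\]
and the output for this $\Ch$ satisfies $\|\Ch(\hat\bu-c\bu^*)\|\ge c/(2J)$ for all $c>0$.
\end{lemma}

\begin{proof}
We may let the $k$th query be a pair $(\x_k,\y_k)$, answered by $(\Ch\x_k,\Ch^T\y_k)$. We construct orthonormal vectors $\be_1,\cdots,\be_J\in V$ and $\bq_1,\cdots,\bq_J\in\R^{2J}$, and set
\[
\Ch=\frac12\sum_{j=1}^J(\bq_j-\bq_{j+1})\be_j^T,\qquad\bq_{J+1}=\mathbf 0 .
\]
This is the average of two maps of norm at most $1$, so $\|\Ch\|\le1$.

At query $k$, choose $\be_k$ orthogonal to $\be_1,\cdots,\be_{k-1},\x_1,\cdots,\x_k$. Choose $\bq_{k+1}$ orthogonal to $\bq_1,\cdots,\bq_k,\y_1,\cdots,\y_k$. After the output, choose $\be_J$ orthogonal to $\be_1,\cdots,\be_K,\x_1,\cdots,\x_K,\hat\bu$. Each choice has at most $2J-1$ constraints, so it is possible. The terms of $\Ch$ with $j>k$ contribute nothing to $\Ch\x_k$ or $\Ch^T\y_k$. Thus each query can be answered when it is made, consistently with the final $\Ch$.

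Put $\bu^*=J^{-1/2}\sum_j\be_j$ and $\bm\nu=2J^{-1/2}\sum_j(J-j+1)\bq_j$. The three displayed properties follow by substitution. Finally, $\bq=\sum_j\bq_j$ satisfies $\|\bq\|=\sqrt J$ and $\Ch^T\bq=\be_J/2$. So $\ip{\bq}{\Ch(c\bu^*-\hat\bu)}=c/(2\sqrt J)$, and the Cauchy--Schwarz inequality gives the last claim.
\end{proof}

\section{Convergence Analysis of Fast PL-ADMM in a General Metric}\label{secB}

\begin{proof}[Proof of Proposition \ref{inner}]
Let $\tau_k=k(k+1)/2$. Then $\tau_k\theta_k=k$, $\tau_k(1-\theta_k)=\tau_{k-1}$ and $\tau_k\theta_k^2\le2$. In particular $\bar\z=\tau_N^{-1}\sum_{k=1}^Nk\z^k$. Let $W_k=W-k\beta_k\B^T\B$. Since $k\beta_k$ increases to $\beta N$ and $S\succeq\B^T\B$,
\begin{equation}\label{Wk}
W\succeq W_1\succeq\cdots\succeq W_N\succeq2L_GI .
\end{equation}
The optimality condition of (\ref{zupdate}) is $\bv^k\in\partial H(\z^k)$. The update of $\bl^k$ gives
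\[
\bc^k=\nabla G(\y^k)+\B^T(\bl^k)-\beta_k\B^T\B(\z^k-\z^{k-1}),
\]
and therefore
\begin{equation}\label{stationary}
k\left(\nabla G(\y^k)+\bv^k+\B^T(\bl^k)\right)=-W_k(\z^k-\z^{k-1}).
\end{equation}

We have $\x^k-\y^k=\theta_k(\z^k-\z^{k-1})$. By the smoothness and then the convexity of $G$,
\begin{align*}
G(\x^k)&\le G(\y^k)+\ip{\nabla G(\y^k)}{\x^k-\y^k}+\frac{L_G\theta_k^2}2\|\z^k-\z^{k-1}\|^2\\
&\le(1-\theta_k)G(\x^{k-1})+\theta_k\left(G(\bz)+\ip{\nabla G(\y^k)}{\z^k-\bz}\right)+\frac{L_G\theta_k^2}2\|\z^k-\z^{k-1}\|^2 .
\end{align*}
Put $F_k=\tau_k(G(\x^k)-G(\bz))$, so that $F_0=0$. Multiplying by $\tau_k$ and using (\ref{Wk}), we get
\[
F_k-F_{k-1}\le k\ip{\nabla G(\y^k)}{\z^k-\bz}+\tfrac12\|\z^k-\z^{k-1}\|_{W_k}^2 .
\]
Substitute (\ref{stationary}), and use $\B(\bz)=\bb$ and the identity
\[
2\ip{W_k(\z^k-\z^{k-1})}{\z^k-\bz}=\|\z^k-\bz\|_{W_k}^2-\|\z^{k-1}-\bz\|_{W_k}^2+\|\z^k-\z^{k-1}\|_{W_k}^2 .
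\]
This yields
\begin{equation}\label{primalstep}
F_k-F_{k-1}+k\ip{\bv^k}{\z^k-\bz}+k\ip{\bl^k}{\B(\z^k)-\bb}\le\tfrac12\|\z^{k-1}-\bz\|_{W_k}^2-\tfrac12\|\z^k-\bz\|_{W_k}^2 .
\end{equation}
For the multiplier,
\begin{equation}\label{dualstep}
k\ip{\bl-\bl^k}{\B(\z^k)-\bb}=\frac N\beta\ip{\bl-\bl^k}{\bl^k-\bl^{k-1}}\le\frac N{2\beta}\left(\|\bl^{k-1}-\bl\|^2-\|\bl^k-\bl\|^2\right).
\end{equation}
Add (\ref{primalstep}) and (\ref{dualstep}) and sum over $k$. By (\ref{Wk}) the right sides telescope, so
\begin{equation}\label{summed}
F_N+\tau_N\ip{\bl}{\B(\bar\z)-\bb}+\sum_{k=1}^Nk\ip{\bv^k}{\z^k-\bz}\le\tfrac12\|\z^0-\bz\|_W^2+\frac N{2\beta}\|\bl\|^2 .
\end{equation}
Since $\bv^k\in\partial H(\z^k)$, we have $\ip{\bv^k}{\z^k}=H(\z^k)+H^*(\bv^k)$. By Jensen's inequality, the sum in (\ref{summed}) is at least $\tau_N\big(H(\bar\z)+H^*(\bar\bv)-\ip{\bar\bv}{\bz}\big)$. Dividing by $\tau_N\ge N^2/2$ gives (\ref{innerbound}).
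\end{proof}

\section{Convergence Analysis of Deflated PL-ADMM-PS}\label{secC}

\begin{proof}[Proof of Proposition \ref{cost}]
On $\z_2$ and on $\Pj_{U^\perp}\z_1$, the operator $W$ is multiplication by $\alpha=2L_G+3\beta NM^2$. On $\Pj_U\z_1$ it is the known matrix $2L_GI+3\beta N\Pj_U\A^T\A$. Since $U\subseteq T$, problem (\ref{zupdate}) separates into problems for $\z_2$, $\Pj_{T^\perp}\z_1$ and $\Pj_T\z_1$.

If $\kappa=0$ then $\z_2=\mathbf 0$. Otherwise $\z_2$ is found by thresholding the singular values and then projecting onto the ball of radius $\kappa$. This satisfies the optimality condition because $\partial h$ is unchanged by positive scaling of its argument. The part $\Pj_{T^\perp}\z_1$ is found by thresholding a point of $T^\perp$, and the result stays in $T^\perp$.

In bases adapted to $P_i$ and $Q_i$, the remaining problem has the form
\[
\min\ \sum_i\left\|\begin{pmatrix}Z_i&Z_i'\\Z_i''&0\end{pmatrix}\right\|_*+q(Z_1,\cdots,Z_n)+\frac\alpha{2k}\sum_i\left(\|Z_i'-Y_i'\|^2+\|Z_i''-Y_i''\|^2\right).
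\]
Here $Z_i$ is $r_i\times r_i$, $q$ is a known strongly convex quadratic, and $Y_i',Y_i''$ are known. Let $\Pi_i'$ project onto the row space of $Y_i'$, and let $\Pi_i''$ project onto the column space of $Y_i''$. Both have rank at most $r_i$.

Replace $Z_i'$ by $Z_i'\Pi_i'$ and $Z_i''$ by $\Pi_i''Z_i''$. This does not increase the quadratic terms. It multiplies the displayed matrix by orthogonal projectors on both sides, so it does not increase the nuclear norm either. Hence we may restrict $Z_i'$ and $Z_i''$ to these row and column spaces. Block $i$ then has at most $3r_i^2$ unknowns, and its nuclear norm is that of a matrix of size at most $2r_i\times2r_i$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{stage}]
We prove by induction that
\begin{equation}\label{invariant}
\w^t\in\ball,\qquad\Phi_{\kappa_t}(\w^t)\le\Delta_t .
\end{equation}
By Lemma \ref{penalty}(ii), $\Phi_\kappa(\mathbf 0)=h(\x^*)\le\sqrt sD$. So (\ref{invariant}) holds whenever $\Delta_t\ge\sqrt sD$, because then $\w^t=\mathbf 0$. This includes $t=0$, since $\Gamma\ge D$. Now assume (\ref{invariant}) at stage $t$, and write $\w,\Delta,\rho,N,\bu$ for $\w^t,\Delta_t,\rho_t,N_t,\bu^t$.

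\medskip\noindent\emph{Step 1: the subspace.}
Both $\gamma(\x^*)=h(\x^*)-\ip\w{\x^*}$ and $\pi(\w)$ are nonnegative, so
\begin{equation}\label{twobounds}
\gamma(\x^*)\le\Delta,\qquad\pi(\w)\le\Delta/\kappa_t=4\delta\sqrt s .
\end{equation}
Each singular value of $\w$ above $1-\delta/2$ contributes at least $\delta^2/4$ to (\ref{piformula}). Thus $\sum_ir_i\le64s$, and $\dim U\le(\sum_ir_i)\max_ir_i\le64^2p$. By Lemma \ref{geometry}(i), $\dist(\x^*,U)^2\le4D\Delta/\delta\le\rho^2$.

The point $\A(\bu)$ is the projection of $\bb$ onto the compact convex set $\A(\{\x\in U:\|\x\|\le D\})$. This set contains $\A(\Pj_U\x^*)$, and projections are nonexpansive. Hence
\begin{equation}\label{start}
\|\A(\bu-\Pj_U\x^*)\|\le\|\bb-\A(\Pj_U\x^*)\|\le M\rho .
\end{equation}

\medskip\noindent\emph{Step 2: one run of Algorithm \ref{alg1}.}
Consider a call $\mathrm{Run}(\kappa)$ made at this stage. Either $\kappa=0$, or $\kappa=\kappa_t$ and $\Delta\le\frac{10}9\sqrt sD$. In both cases $\kappa\le\rho$ and $\kappa\le0.3D/\delta$.

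For $\|\bd\|\le\kappa$, let $\bz=(\x^*+\bd,-\bd)$. Then $\B(\bz)=\bb$, $G(\bz)=g(\x^*)$ and $\z^0-\bz=(\bu-\x^*-\bd,\ \bd)$. By (\ref{metric}) and (\ref{start}),
\begin{align*}
\|\z^0-\bz\|^2&\le(2D+\kappa)^2+\kappa^2\le6D^2/\delta^2,\\
\|\z^0-\bz\|_S^2&\le3M^2\left((\rho+\kappa)^2+(\rho+\kappa)^2+\kappa^2\right)\le27M^2\rho^2 .
\end{align*}
Note that $R\rho\le2\sqrt{\Gamma\Delta}/\delta$. So for $\|\bl\|\le2\Lambda$ the right side of (\ref{innerbound}) is at most
\begin{equation}\label{slack}
\frac{24\Gamma}{\delta^2N^2}+\frac{21R\rho}N\le\left(\frac{24}{200^2}+\frac{42}{200}\right)\Delta\le0.22\Delta\le\frac\Delta4 .
\end{equation}
Each $\bv^k$ is a subgradient of $H$, so $H^*(\bar\bv)$ is finite. By Lemma \ref{penalty}(i),
\begin{equation}\label{dualfeasible}
\ip{\bar\bv_1}{\x}\le h_\w(\x)\quad\text{for all }\x,\qquad H^*(\bar\bv)=\kappa\pi(\bar\bv_2).
\end{equation}
Proposition \ref{inner} now reads
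\[
G(\bar\z)+H(\bar\z)+\ip\bl{\B(\bar\z)-\bb}-g(\x^*)-\ip{\bar\bv_1}{\x^*}+\kappa\pi(\bar\bv_2)+\ip{\bar\bv_2-\bar\bv_1}\bd\le\frac\Delta4 .
\]
Maximize over $\|\bl\|\le2\Lambda$ and $\|\bd\|\le\kappa$, and use $\pi(\bar\bv_1)\le\pi(\bar\bv_2)+\|\bar\bv_2-\bar\bv_1\|$. Adding and subtracting $h(\x^*)$, we obtain
\begin{equation}\label{key}
\tilde E+\Phi_\kappa(\bar\bv_1)\le\frac\Delta4,\qquad\text{where}\quad\tilde E=G(\bar\z)+H(\bar\z)-f(\x^*)+2\Lambda\|\B(\bar\z)-\bb\| .
\end{equation}

\medskip\noindent\emph{Step 3: the output.}
For $\kappa=0$ we have $\bar\z_2=\mathbf 0$, so $E(\hat\x^t)\le\tilde E$ because $h\le h_\w$. By (\ref{key}), (\ref{dualfeasible}), Lemma \ref{geometry}(ii) and (\ref{twobounds}),
\[
E(\hat\x^t)\le\frac\Delta4+h_\w(\x^*)-h(\x^*)\le\frac\Delta4+\frac{4\Delta}\delta\le\frac{5\Delta}\delta .
\]
Together with Step 1, this proves (\ref{stagebounds}).

\medskip\noindent\emph{Step 4: the next certificate.}
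We may assume $\Delta_{t+1}<\sqrt sD$, so that $\mathrm{Run}(\kappa)$ is called with $\kappa=\kappa_t$. Let $\x=\bar\z_1+\bar\z_2$. Since $\ip{\w^*}\cdot\le h\le h_\w$, Lemma \ref{penalty} gives
\[
H^*(\w^*,\w^*)=\kappa\pi(\w^*)\le\kappa\delta\sqrt s=\Delta/4 .
\]
Hence $H(\bar\z)\ge\ip{\w^*}\x-\Delta/4$. By the convexity of $g$ and $h(\x^*)=\ip{\w^*}{\x^*}$,
\[
G(\bar\z)+H(\bar\z)-f(\x^*)\ge\ip{\nabla g(\x^*)+\w^*}{\x-\x^*}-\frac\Delta4=-\ip{\bl^*}{\A(\x)-\bb}-\frac\Delta4 .
\]
So $\tilde E\ge-\Delta/4$, and (\ref{key}) gives $\Phi_\kappa(\bar\bv_1)\le\Delta/2$.

By (\ref{dualfeasible}) and Lemma \ref{geometry}(iii), $\w^{t+1}\in\ball$. Finally, $\Phi_\kappa$ is convex and $\kappa_{t+1}\le\kappa$, so
\[
\Phi_{\kappa_{t+1}}(\w^{t+1})\le\Phi_\kappa(\w^{t+1})\le\left(1-\frac\delta5\right)\Delta+\frac\delta5\cdot\frac\Delta2=\Delta_{t+1}.
\]
This is (\ref{invariant}) at stage $t+1$.
\end{proof}

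\begin{proof}[Proof of Theorem \ref{main}]
By Propositions \ref{cost} and \ref{stage}, every coarse problem has $O(p)$ unknowns, and stage $t$ takes at most $2N_t+O(p)$ rounds. Let $a_t=\sqrt{\Gamma/\Delta_t}$. Since $1-\sqrt{1-\delta/10}\ge\delta/20$, we have $\sum_{j\le t}a_j\le20a_t/\delta$. Also
\[
t\le\frac{10}\delta\ln\frac{\Delta_0}{\Delta_t}=\frac{10}\delta\ln(\sqrt s\,a_t^2),\qquad p\ln a_t\le p\ln p+a_t\le2p\ln s+a_t .
\]
So, for an absolute constant $C_1$, stages $0,\cdots,t$ together take at most
\begin{equation}\label{count}
C_1\left(\delta^{-2}a_t+\delta^{-1}p\ln(2s)\right)
\end{equation}
rounds. Since $a_0\le1$, stage $0$ alone takes $O(\delta^{-1}+p)$ rounds.

Choose $C$ so large that $K\ge C\delta^{-1}p\ln(2s)$ ensures that stage $0$ is completed and that $C_1\delta^{-1}p\ln(2s)\le K/2$. Let $\hat\x^t$ be the last output within $K$ rounds. Stage $t+1$ is not completed, so (\ref{count}) gives $a_{t+1}\ge\delta^2K/(2C_1)$. By (\ref{stagebounds}),
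\[
E(\hat\x^t)\le\frac{5\Delta_t}\delta\le\frac{6\Delta_{t+1}}\delta=\frac{6\Gamma}{\delta a_{t+1}^2}\le\frac{24C_1^2\,\Gamma}{\delta^5K^2}.
\]
Increasing $C$ to at least $24C_1^2$ proves (\ref{mainbound}).
\end{proof}

\noindent\emph{Inexact coarse problems.} The update (\ref{zupdate}) need not be solved exactly. It suffices to return $\z^k$ and $\bv^k\in\partial H(\z^k)$ whose residual $\bm\xi^k=\bc^k+\bv^k+\frac1kW(\z^k-\z^{k-1})$ satisfies
\[
\|\bm\xi^k\|\left(\|\z^k\|+2D/\delta\right)\le\Delta_t/100 .
\]
Indeed, the right side of (\ref{stationary}) then gains the term $k\bm\xi^k$, and that of (\ref{innerbound}) gains $\tau_N^{-1}\sum_kk\ip{\bm\xi^k}{\z^k-\bz}$. In Step 2 we have $\|\bz\|\le2D/\delta$, so this is at most $\Delta_t/100$. The slack in (\ref{slack}) absorbs it.

\begin{proof}[Proof of Corollary \ref{sdp}]
Extend $\A$ to all square matrices by applying it to the symmetric part. Consider (\ref{problem}) with $n=1$ and $g(\X)=\ip{\mathbf C-I}\X$, so that $L=0$. Then $\w^*=I-\Z^*$ lies in $\ball$ and $\ip{\w^*}{\X^*}=\tr\X^*=\|\X^*\|_*$. So $(\X^*,\bl^*)$ is a saddle point, and (\ref{cert}) holds.

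Theorem \ref{main} gives a matrix with $E\le\epsilon$ within the stated number of rounds. Passing to its symmetric part $\X$ does not increase $E$. For symmetric $\X$,
\[
E(\X)=\ip{\mathbf C}{\X-\X^*}+2\tr\X_-+2\Lambda\|\A(\X)-\bb\| .
\]
Since $0\preceq\Z^*\preceq I$,
\[
\ip{\mathbf C}{\X-\X^*}=\ip{\Z^*}\X-\ip{\bl^*}{\A(\X)-\bb}\ge-\tr\X_--\Lambda\|\A(\X)-\bb\| .
\]
Both claims follow from these two relations.
\end{proof}

\section{Proofs of the Lower Bounds}\label{secD}

\begin{proof}[Proof of Theorem \ref{lower}]
Let $J=K+1$. In both constructions $\bb$ is fixed in advance, and a product with $\A$ or $\A^T$ needs one product with $\Ch$ or $\Ch^T$. So the given method defines a procedure to which Lemma \ref{chain} applies.

\medskip\noindent(a) Let $V=\R^{2J}$ and let $\X=(x_0,\bu)\in\R\times V$ be a single column, so that $\|\X\|_*=\|\X\|$. Put $a=\min\{1,R/(4J)\}$ and
\[
\A(\X)=M(x_0,\ \Ch\bu),\qquad\bb=\frac{MD}2\left(1,\ \frac{a\bq_1}{2\sqrt J}\right).
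\]
Apply Lemma \ref{chain} with $\hat\bu$ equal to the second component of $\hat\X$. Then $\|\A\|\le M$. Define
\[
\X^*=\frac D2(1,\ a\bu^*),\qquad\bl^*=-\frac{(1,\ a\bm\nu)}{M\sqrt{1+a^2}} .
\]
We have $\A(\X^*)=\bb$, $\|\X^*\|\le D$ and $-\A^T(\bl^*)=\X^*/\|\X^*\|\in\partial h(\X^*)$. Also $M^2\|\bl^*\|^2\le1+R^2/4\le R^2$. A column has only one singular value, so the instance is admissible. Lemma \ref{chain} with $c=aD/2$ gives
\[
\Lambda\|\A(\hat\X)-\bb\|\ge\frac{RaD}{4J},
\]
which is the claim.

\medskip\noindent(b) Let $r=\lfloor s/2\rfloor$ and let $V$ be the space of symmetric $r\times r$ matrices. Then
\[
\dim V=\frac{r(r+1)}2\ge\frac{s^2-1}8\ge2J .
\]
For $\X\in\R^{2r\times2r}$ with diagonal blocks $\X_{11}$ and $\X_{22}$, let $\mathcal F(\X)\in V$ be the symmetric part of $(\X_{11}-\X_{22})/\sqrt2$. Put $c=D/3$ and
\[
\A(\X)=M\left(\frac{\tr\X}{\sqrt{2r}},\ \Ch\mathcal F(\X)\right),\qquad\bb=Mc\left(1,\ \frac{\bq_1}{2\sqrt J}\right).
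\]
Apply Lemma \ref{chain} with $\hat\bu=\mathcal F(\hat\X)$. The adjoint of $\X\mapsto(\tr\X/\sqrt{2r},\mathcal F(\X))$ is
\[
(\mu,Y)\mapsto\frac{\mu I}{\sqrt{2r}}+\frac{\mathrm{diag}(Y,-Y)}{\sqrt2},
\]
which is an isometry. So $\|\A\|\le M$.

Split the symmetric matrix $Y=c\bu^*$ into its positive and negative parts, $Y=Y_+-Y_-$, and define
\[
\X^*=\sqrt2\,\mathrm{diag}(Y_+,Y_-)+\mu I,\qquad\mu=\frac{c\sqrt{2r}-\sqrt2\|Y\|_*}{2r},\qquad\bl^*=\left(-\frac{\sqrt{2r}}M,\ \mathbf 0\right).
\]
Since $\|Y\|_*\le c\sqrt r$, we have $0\le\mu\le c/\sqrt{2r}$. Thus $\X^*\succeq0$ and $\|\X^*\|\le(\sqrt2+1)c\le D$. Moreover $\tr\X^*=c\sqrt{2r}$ and $\mathcal F(\X^*)=Y$, so $\A(\X^*)=\bb$.

The certificate $-\A^T(\bl^*)=I$ lies in $\partial h(\X^*)$ and has $2r\le s$ singular values. Also $\|\bl^*\|\le\sqrt s/M\le\Lambda$. So the instance is admissible, and Lemma \ref{chain} gives
\[
\Lambda\|\A(\hat\X)-\bb\|\ge\frac{Rc}{2J}=\frac{RD}{6J}.\qedhere
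\]
\end{proof}

\begin{proof}[Proof of Corollary \ref{phase}]
Recall that $E(\hat\X)\ge\Lambda\|\A(\hat\X)-\bb\|$. Theorem \ref{lower}(a) gives
\[
e(K)\ge\frac1{64}\min\left\{\frac{RD}K,\ \frac{R^2D}{K^2}\right\}\qquad\text{for all }K\ge1 .
\]
This is the lower bound in the first regime when $K\le R$, and in the whole second regime. If $1\le K\le s^2/33$, then $16(K+1)\le s^2-1$, and Theorem \ref{lower}(b) gives $e(K)\ge RD/(12K)$.

For the upper bounds, a round uses at most two queries. For $K\ge2$, (\ref{baseline}) with $L_G=R/D$ and $N=\lfloor K/2\rfloor$ gives $e(K)=O(RD/K)$. For $K=1$ we use $E(\mathbf 0)\le2RD$. In the second regime, Theorem \ref{main} with $L=0$ and $\lfloor K/2\rfloor$ rounds gives $e(K)=O(R^2D/K^2)$ when $C'$ is large enough.
\end{proof}

\end{document}
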